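# Robust Estimation in Tree Space: Sub-Gaussian Concentration for the Fréchet Mean in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fréchet median of block means has exponential tails in any non-positively curved space, but its error bound multiplies $\log(1/\delta)$ by the total variance. In Euclidean space this loss can be avoided in polynomial time. We show that it can also be avoided in the Billera–Holmes–Vogtmann space of phylogenetic trees, and in every finite CAT(0) orthant space. Take $n$ i.i.d. observations with finite variance $\sigma^2$, of which an adversary replaces at most $\varepsilon n$, and assume that $\varepsilon$ and $\log(1/\delta)/n$ are at most $1/72$. With probability $1-\delta$, and up to a prescribed numerical accuracy, a deterministic polynomial-time algorithm locates the Fréchet mean to within
$$O\Big(\sigma/\sqrt n+K\sqrt{\varepsilon+\log(1/\delta)/n}\Big),$$
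where $K^2$ is the largest variance of a 1-Lipschitz function of one observation. The mean may lie on any singular stratum. The rate is minimax optimal when $\delta\le1/4$ and the space has dimension at least $\sigma^2/K^2$. It follows from a sharper bound in terms of the covariance of a Euclidean unfolding of the distribution, which is the Lugosi–Mendelson bound when the data lie in one orthant. The proof combines a convex extension of the squared distance with a semidefinite filter that needs a covariance bound only at the true mean.

## 1 Introduction

Let a distribution on $\mathbb R^q$ have covariance $\Sigma$, and suppose that a fraction $\varepsilon$ of a sample of size $n$ is corrupted. The mean can be estimated at confidence $1-\delta$ with an error of order
$$\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+\sqrt{\|\Sigma\|\Big(\varepsilon+\frac{\log(1/\delta)}{n}\Big)},\tag{1}$$
and this is optimal (Lugosi and Mendelson, 2019, 2021). Confidence and contamination are charged only to the variance in the worst direction, which may be smaller than the total variance by a factor equal to the dimension. Starting with Hopkins (2020), a line of work has made this rate attainable in polynomial time.

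Less is known for data in curved spaces. Kim, Park and Bhattacharya (2025) extended the geometric median-of-means of Minsker (2015) to CAT($\kappa$) spaces. For the Fréchet mean in a complete CAT(0) space, their error bound is
$$11\sqrt{\sigma^2\log(1.4/\delta)/n},\tag{2}$$
where $\sigma^2$ is the total variance. They stress that their estimator can be implemented, unlike tournament estimators, and that it covers singular spaces such as spiders and the space of phylogenetic trees. For trees on $N$ leaves, however, (2) can exceed the analogue of (1) by a factor of order $\sqrt N$.

This paper shows that in tree space one need not choose between the optimal rate and polynomial running time. The Euclidean algorithms do not apply directly. Tree space has exponentially many orthants, its curvature is unbounded below, and its squared distance is not smooth. The mean can be an unresolved tree, at which there is no linear tangent space.

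Our contributions are the following.

1. For every finite-variance distribution on a finite CAT(0) orthant space, we construct a Euclidean *unfolding* about its Fréchet mean. When $\varepsilon$ and $\log(1/\delta)/n$ are at most $1/72$, one estimator attains (1) with $\Sigma$ the covariance of any unfolding. It needs no knowledge of the distribution (Section 3).
2. We deduce an intrinsic bound and prove that it is minimax optimal when $\delta\le1/4$ and the dimension is at least $\sigma^2/K^2$. Given a large enough lower bound on the positive edge lengths of the mean tree, we also recover its topology and attain (1) with the covariance of the logarithm map along its stratum (Section 4).
3. We show that the estimator is computable in time polynomial in the size of the data and the number of digits of accuracy (Section 5).

To our knowledge, this is the first polynomial-time estimator with a guarantee of the form (1) in tree space. Proofs are collected in Appendix A.

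## 2 Preliminaries

### 2.1 CAT(0) orthant spaces

Let $G=(V,E)$ be a finite simple graph. Its *orthant space* is
$$\mathcal O=\{t\in\mathbb R_+^V:\ t_ut_v=0\text{ for all }uv\in E\}.$$
The distance $d(s,t)$ is the least Euclidean length of a path from $s$ to $t$ inside $\mathcal O$. By Gromov's criterion, $\mathcal O$ is a complete CAT(0) space, and every finite CAT(0) orthant space has this form (Gromov, 1987; Miller, Owen and Provan, 2015). Three examples are:

- **Tree space** (Billera, Holmes and Vogtmann, 2001). Here $V$ is the set of splits of $N$ leaves and $E$ is the set of incompatible pairs. The coordinates of a tree are its edge lengths, and its support is its topology. Without pendant edges, the maximal orthants have dimension $N-3$.
- **Spiders**, for which $G$ is complete.
- **Products** of orthant spaces, for which $G$ is a disjoint union. Euclidean spaces and open books are of this kind.

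We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The vector $x_U$ is $x$ with its coordinates outside $U$ set to zero. Travelling through the coordinatewise minimum of $s$ and $t$ gives the familiar bounds
$$\|s-t\|\le d(s,t)\le\sqrt2\,\|s-t\|.\tag{3}$$
In particular, a straight segment contained in $\mathcal O$ is a geodesic.

We use three standard facts about CAT(0) spaces (Sturm, 2003, Section 2). Geodesics are unique. Along a geodesic $\gamma:[0,1]\to\mathcal O$,
$$d^2(\gamma_\theta,t)\le(1-\theta)d^2(\gamma_0,t)+\theta d^2(\gamma_1,t)-\theta(1-\theta)d^2(\gamma_0,\gamma_1).\tag{4}$$
Finally, any four points satisfy the quadruple inequality
$$|d^2(a,t)-d^2(a,t')-d^2(b,t)+d^2(b,t')|\le2\,d(a,b)\,d(t,t').\tag{5}$$

### 2.2 Fréchet mean and variances

Let $T\sim P$ be a random point of $\mathcal O$ with $\mathbb E\|T\|^2<\infty$. Its *Fréchet mean* $x^*$ is the unique minimizer of $\mathbb E\,d^2(\cdot,T)$. Put
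$$\sigma^2=\mathbb E\,d^2(x^*,T),\qquad K^2=\sup\{\operatorname{Var}f(T):\ f:\mathcal O\to\mathbb R\text{ is 1-Lipschitz}\}.$$
Then $K\le\sigma$, and $K$ can be much smaller. For a standard Gaussian in $\mathbb R^q$ we have $K=1$ and $\sigma=\sqrt q$.

An *$\varepsilon$-corrupted sample* $t_1,\dots,t_n$ is obtained from i.i.d. draws $T_1,\dots,T_n\sim P$ by replacing at most $\varepsilon n$ of them with arbitrary points of $\mathcal O$. The replacements may depend on the whole sample.

### 2.3 Robust estimation and earlier work

In metric spaces, Brunel and Serres (2025) bound the error of the empirical Fréchet mean by a multiple of $\sigma/\sqrt n+K_\psi\sqrt{\log(1/\delta)/n}$. They assume that all 1-Lipschitz functions of $T$ are sub-Gaussian with parameter $K_\psi$. Yun and Park (2023) analyse a median-of-means tournament under entropy conditions. Bartl, Lugosi, Oliveira and Rico (2025) generalize (1) using trimmed means, with applications to spaces of curvature bounded below and to uniformly convex Banach spaces. We know of no polynomial-time implementation of these last two estimators in tree space. Schötz (2025) gains robustness by transforming the loss, which changes the target. Algorithms for ordinary means and medians are given by Bačák (2014), Miller, Owen and Provan (2015), and Goodwin et al. (2024).

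In Euclidean space, efficient sub-Gaussian estimators include those of Hopkins (2020), Cherapanamjeri, Flammarion and Bartlett (2019), Depersin and Lecué (2022), and Diakonikolas, Kane and Pensia (2020). We use the reweighting principle of spectral filters (Diakonikolas et al., 2016).

The closest algorithmic precedent is due to Charikar, Steinhardt and Valiant (2017). They give each observation its own parameter and confine these parameters to an ellipsoid of small trace, and we borrow that idea. Their analysis, like that of Diakonikolas et al. (2019), controls the empirical gradients throughout the parameter set. Our filter needs one subgradient per block, at the true mean only.

## 3 Main result: A sub-Gaussian estimator by convex lifting and filtering

### 3.1 A convex lift of the squared distance

The set $\mathcal O$ is generally not convex in $\mathbb R^V$. To extend $d^2$ to its convex hull $\mathbb R_+^V$, we pass to
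$$\widetilde{\mathcal O}=\{(x,y)\in\mathbb R_+^V\times\mathbb R_+^V:\ x_uy_v=x_vy_u=0\text{ for all }uv\in E\},$$
with its length metric $\tilde d$. This is the orthant space of the bipartite double cover of $G$, the graph that Nemhauser and Trotter (1975) used for vertex packing. It contains a scaled copy of $\mathcal O$ as its diagonal, and it contains the whole flat orthant $\mathbb R_+^V\times\{0\}$. For $x\in\mathbb R_+^V$ and $t\in\mathcal O$, define
$$L(x,t)=2\,\tilde d^{\,2}\big((x,0),\tfrac12(t,t)\big)-\|x\|^2.$$

**Lemma 3.1 (Convex lift).** *For all $x,y\in\mathbb R_+^V$ and $t,t'\in\mathcal O$:*

*(a) $L(\cdot,t)-\|\cdot\|^2$ is convex, and $L(x,t)\ge\|x-t\|^2$.*

*(b) There is a point $R(x)\in\mathcal O$, independent of $t$, with $L(x,t)\ge d^2(R(x),t)$.*

*(c) If $x\in\mathcal O$, then $L(x,t)=d^2(x,t)$.*

*(d) $|L(x,t)-L(x,t')-L(y,t)+L(y,t')|\le2\sqrt2\,\|x-y\|\,d(t,t')$.*

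*(e) If $U\supseteq\operatorname{supp}t$, then $L(x,t)\ge L(x_U,t)+\|x-x_U\|^2$. The value $L(x_U,t)$ is the same for $G$ and for the induced graph $G[U]$.*

By (b) and (c), the Fréchet mean minimizes the convex function $\mathbb E\,L(\cdot,T)$ over all of $\mathbb R_+^V$. This lets us attach a covariance matrix to $P$ even when $x^*$ is singular.

**Definition 3.2 (Unfolding).** An *unfolding* of $P$ is a measurable map $Y:\mathcal O\to\mathbb R^V$ with $\mathbb E\|Y(T)\|^2<\infty$ and $\mathbb E\,Y(T)=x^*$ such that, for $P$-almost every $t$,
$$L(x,t)-L(x^*,t)\ge\|x-Y(t)\|^2-\|x^*-Y(t)\|^2\qquad\text{for all }x\in\mathbb R_+^V.\tag{6}$$
Its *covariance* is the covariance matrix of $Y(T)$.

Unfoldings play the role of the folding maps on open books (Hotz et al., 2013) and of the logarithm map in the limit theorems of Barden, Le and Owen (2018). They appear only in the analysis.

**Proposition 3.3 (Existence of unfoldings).** *Every $P$ with finite variance has an unfolding that is $\sqrt2$-Lipschitz on $(\mathcal O,d)$. Its covariance satisfies $\operatorname{tr}\Sigma\le2\sigma^2$ and $\|\Sigma\|\le2K^2$.*

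### 3.2 Filtering blocks by their disagreement

Fix $k$ disjoint blocks $B_1,\dots,B_k$, each of $m=\lfloor n/k\rfloor$ indices, and let
$$f_j(x)=\frac1m\sum_{i\in B_j}L(x,t_i).$$
Unless stated otherwise, the domain is $\mathcal D=\mathbb R_+^V$. For weights $w\in[0,1/k]^k$, consider the program
$$\Pi(w):\qquad
\begin{aligned}
\text{minimize}\quad&\sum_{j=1}^kw_j\big(f_j(x_j)+\tau_j\big)\\
\text{subject to}\quad&x,x_1,\dots,x_k\in\mathcal D,\qquad\operatorname{tr}M\le1,\\
&\begin{pmatrix}M&x_j-x\\(x_j-x)^\top&\tau_j\end{pmatrix}\succeq0\quad(j=1,\dots,k).
\end{aligned}$$
Each block may move from the common centre $x$ to its own point $x_j$, at a price $\tau_j$. The matrix $M$ decides which directions are cheap, and the trace constraint allows only a few of them. We call $\sum_jw_j\tau_j$ the *disagreement*.

**Algorithm 1 (Filtered Fréchet mean).**
*Input:* points $t_1,\dots,t_n\in\mathcal O$, a number of blocks $k\le n$, and an accuracy $\eta\in(0,1)$.

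1. Set $w_j=1/k$ for all $j$.
2. While $\sum_jw_j\ge17/18$:
   - Find a feasible point of $\Pi(w)$ whose value is within $\eta^2$ of the infimum. Record its centre and its disagreement.
   - If the disagreement is zero, leave the loop. Otherwise replace each $w_j$ by $w_j(1-\tau_j/\tau_{\max})$, where $\tau_{\max}=\max\{\tau_j:w_j>0\}$.
3. Let $\bar x$ be a recorded centre with the least disagreement.
4. Give each vertex $u$ the weight $\bar x_u^2$, and find a vertex cover $W$ of $G$ of at most twice the minimum weight. Return $\hat x=\bar x_{V\setminus W}\in\mathcal O$.

Each update sets a positive weight to zero, so there are at most $k$ rounds. The next lemma says that a small disagreement certifies the centre, while a large one is mostly due to bad blocks.

**Lemma 3.4 (Disagreement near the target).** *Let $\mathcal D\subseteq\mathbb R_+^V$, $z\in\mathcal D$ and $r\ge0$. Suppose that there are a set $J$ of at least $35k/36$ blocks and vectors $(g_j)_{j\in J}$ with*
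$$f_j(y)-f_j(z)\ge\|y-z\|^2-2\langle g_j,y-z\rangle\quad(y\in\mathcal D,\ j\in J),\qquad\Big\|\frac1k\sum_{j\in J}g_jg_j^\top\Big\|\le r^2.\tag{7}$$
*Put $\rho=5r+\eta$. In every round of Algorithm 1, the centre $x$ and the disagreement $s^2$ satisfy the following.*

*(a) $\|x-z\|\le1.6\rho+0.8s$.*

*(b) If $\sum_{j\notin J}w_j\tau_j\le\sum_{j\in J}w_j\tau_j$, then $s\le3.25\rho$.*

*Moreover, $\|\bar x-z\|\le4.2\rho$.*

For a covariance matrix $\Sigma$, write
$$\mathcal R(\Sigma)=\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+\sqrt{\|\Sigma\|\Big(\varepsilon+\frac{\log(1/\delta)}{n}\Big)}+\eta.$$

**Theorem 3.5 (Sub-Gaussian estimation in orthant spaces).** *There is an absolute constant $C$ with the following property. Let $P$ have finite variance on a finite CAT(0) orthant space, and let $\Sigma$ be the covariance of any unfolding of $P$. Assume $\delta\in(0,1/2]$ and $\max\{\varepsilon,\log(1/\delta)/n\}\le1/72$. Run Algorithm 1 on an $\varepsilon$-corrupted sample with*
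$$k=\big\lceil72\max\{\varepsilon n,\log(1/\delta)\}\big\rceil.$$
*Then, with probability at least $1-\delta$ and for every choice of the corruption,*
$$d(\hat x,x^*)\le C\,\mathcal R(\Sigma).$$
*The algorithm can be implemented in polynomial time, in the sense of Proposition 5.1.*

**Remark 3.6.** The constant $C$ does not depend on the graph, and hence not on the number of leaves. There is no assumption on the location of $x^*$, on its edge lengths or on its stickiness.

## 4 Statistical applications

### 4.1 An intrinsic bound and its optimality

Theorem 3.5 and Proposition 3.3 immediately give a bound that refers only to the metric.

**Corollary 4.1.** *Under the assumptions of Theorem 3.5, with probability at least $1-\delta$,*
$$d(\hat x,x^*)\le\sqrt2\,C\left(\frac{\sigma}{\sqrt n}+K\sqrt{\varepsilon+\frac{\log(1/\delta)}{n}}+\eta\right).$$

This has the form of the Brunel–Serres bound, with the sub-Gaussian parameter replaced by a standard deviation and with corruption allowed. The usual Euclidean lower bounds transfer to our setting, so no estimator does better, whatever its running time.

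**Proposition 4.2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $0<K_0\le\sigma_0$, and suppose that $\mathcal O$ contains an orthant of dimension at least $\sigma_0^2/K_0^2$. Let $\delta\le1/4$ and $\max\{\varepsilon,\log(1/\delta)/n\}\le1/72$. For every estimator there are a distribution with $\sigma\le\sigma_0$ and $K\le K_0$, and an $\varepsilon$-corruption, under which the error is at least*
$$c\left(\frac{\sigma_0}{\sqrt n}+K_0\sqrt{\varepsilon+\frac{\log(1/\delta)}{n}}\right)$$
*with probability at least $\delta$.*

The freedom to choose the unfolding makes Theorem 3.5 sharper than Corollary 4.1.

**Example 4.3 (One topology).** Suppose that $P$ is supported on one closed orthant. By (3), $x^*=\mathbb E\,T$. By Lemma 3.1(a) and (c), $Y(t)=t$ is an unfolding. Theorem 3.5 then gives (1) with the ordinary covariance of the edge lengths, although the orthant is unknown and the outliers may have any topology.

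**Example 4.4 (Independent local rearrangements).** Fix a backbone tree with $q$ nodes of degree four. Resolve these nodes independently, each by a random one of its three splits with a random length. The distribution lives on a product of $q$ three-legged spiders. Let $\sigma_1^2,\dots,\sigma_q^2<\infty$ be the variances of the factors.

The function $L$ is additive over the components of a graph. So we may concatenate the unfoldings that Proposition 3.3 gives for the factors, keep the fixed backbone lengths, and extend by zero using Lemma 3.1(e). The covariance is block diagonal, and therefore
$$\operatorname{tr}\Sigma\le2\sum_l\sigma_l^2,\qquad\|\Sigma\|\le2\max_l\sigma_l^2.$$
If all $\sigma_l=1$ and $\varepsilon=0$, our statistical error is of order $\sqrt{(q+\log(1/\delta))/n}$. The bound (2) is of order $\sqrt{q\log(1/\delta)/n}$.

### 4.2 Recovering the topology of the mean

Let $S=\operatorname{supp}x^*$. Write $\log_{x^*}t\in\mathbb R^V$ for the initial velocity of the geodesic $[0,1]\to\mathcal O$ from $x^*$ to $t$. Let $\Sigma_S$ be the covariance of $(\log_{x^*}T)_S$, so that $\operatorname{tr}\Sigma_S\le\sigma^2$. If $x^*$ is a binary tree, $\Sigma_S$ is the covariance of the data in the tangent space at $x^*$.

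**Theorem 4.5 (Topology and edge lengths).** *In the setting of Theorem 3.5, suppose that we are given $\ell>2C\,\mathcal R(\Sigma)$ such that $x^*_u\ge\ell$ for all $u\in S$. Let $\hat S=\{u:\hat x_u>\ell/2\}$. Let $\hat x'$ be the result of steps 1–3 of Algorithm 1, run on the same data with $\mathcal D=\mathbb R_+^{\hat S}$. Then, with probability at least $1-2\delta$,*
$$\hat S=S\qquad\text{and}\qquad d(\hat x',x^*)\le C\,\mathcal R(\Sigma_S).$$

## 5 Implementation

Tree space has exponentially many splits, but the algorithm only needs the set $U$ of coordinates that occur in the data. For $n$ trees on $N$ leaves, $|U|=O(nN)$. The input consists of the nonzero coordinates of the observations, as rational numbers, together with the graph $G[U]$. For trees, this graph is found by testing pairs of splits for compatibility.

**Proposition 5.1 (Time complexity).** *Algorithm 1 can be carried out deterministically in time polynomial in the bit length of the input and in $\log(1/\eta)$. The same holds for the second pass in Theorem 4.5.*

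Each value of $L$ is one geodesic distance in $\widetilde{\mathcal O}$, and each round is one convex program. We have not optimized the constant $C$ or the degree of the polynomial, and we report no experiments.

**Remark 5.2.** By Lemma 3.1, the empirical Fréchet mean minimizes the strongly convex function $n^{-1}\sum_iL(\cdot,t_i)$. Minimizing it to accuracy $\eta^2$ and applying step 4 gives a tree within $(2+\sqrt2)\eta$ of that mean, again in polynomial time. See Anaya et al. (2019) for the history of this computational question.

## 6 Conclusion

In tree space and other finite CAT(0) orthant spaces, finite variance suffices to estimate the Fréchet mean at the rate (1), with the covariance of an unfolding. This can be done in polynomial time and in the presence of a small constant fraction of outliers. Three questions remain open here.

1. Can $\|\Sigma\|$ be replaced, in polynomial time and without the edge-length condition of Theorem 4.5, by the largest variance of $\log_{x^*}T$ along a direction of the tangent cone? Our lift also involves combinations of incompatible splits, which are not such directions.
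2. Which other spaces have a computable lift as in Lemma 3.1? Our construction does not cover general CAT(0) cube complexes, or positive definite matrices with the affine invariant metric.
3. Can the filter run in nearly linear time, as the Euclidean estimator of Depersin and Lecué (2022) does?

## Appendix A: Deferred proofs

### A.1 Proofs in Section 3

**Proof of Lemma 3.1.**

(a) Segments in $\mathbb R_+^V\times\{0\}$ are geodesics of $\widetilde{\mathcal O}$. By (4), the function $x\mapsto\tilde d^{\,2}((x,0),\frac12(t,t))-\|x\|^2$ is convex, and twice this function is $L(\cdot,t)-\|\cdot\|^2$. Since $\tilde d$ dominates the Euclidean distance,
$$L(x,t)\ge2\|x-t/2\|^2+2\|t/2\|^2-\|x\|^2=\|x-t\|^2.$$

(b) The swap $(x,y)\mapsto(y,x)$ is an isometry of $\widetilde{\mathcal O}$. Its fixed points are the points $\frac12(y,y)$ with $y\in\mathcal O$. By uniqueness, a geodesic between two fixed points consists of fixed points. Hence
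$$\tilde d^{\,2}\big(\tfrac12(y,y),\tfrac12(t,t)\big)=\tfrac12d^2(y,t)\qquad(y,t\in\mathcal O).\tag{8}$$
The swap exchanges $(x,0)$ and $(0,x)$, so it fixes their midpoint. Write that midpoint as $\frac12(R(x),R(x))$, with $R(x)\in\mathcal O$. The two endpoints are equally far from $\frac12(t,t)$, and their squared distance from each other is at least $2\|x\|^2$. So (4) and (8) give
$$\tfrac12d^2(R(x),t)\le\tilde d^{\,2}\big((x,0),\tfrac12(t,t)\big)-\tfrac12\|x\|^2=\tfrac12L(x,t).$$

(c) Let $x\in\mathcal O$. The segment from $(x,0)$ to $(0,x)$ lies in $\widetilde{\mathcal O}$. Thus $R(x)=x$ and $L(x,t)\ge d^2(x,t)$.

For the reverse inequality, let $\gamma$ be the geodesic from $x$ to $t/2$ in $\mathcal O$. It is supported on $\operatorname{supp}x\cup\operatorname{supp}t$, because deleting the other coordinates does not lengthen it. Let $A=\operatorname{supp}t\setminus\operatorname{supp}x$. Take the path $\theta\mapsto(\gamma(\theta),\theta t/2)$ in $\mathbb R^V\times\mathbb R^V$, and exchange the two copies of each coordinate in $A$. The resulting path $(p,p')$ runs from $(x,0)$ to $\frac12(t,t)$, with squared speed $d^2(x,t/2)+\|t\|^2/4$.

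This path stays in $\widetilde{\mathcal O}$. Indeed, an edge inside $\operatorname{supp}x\cup\operatorname{supp}t$ must join some $u\in\operatorname{supp}x\setminus\operatorname{supp}t$ to some $v\in A$. For such an edge, $p_up'_v=\gamma_u\gamma_v=0$ and $p'_u=0$. Applying (4) to the segment from $0$ to $t$, we conclude that
$$\tilde d^{\,2}\big((x,0),\tfrac12(t,t)\big)\le d^2(x,t/2)+\tfrac14\|t\|^2\le\tfrac12\|x\|^2+\tfrac12d^2(x,t).$$
This says that $L(x,t)\le d^2(x,t)$.

(d) Apply (5) in $\widetilde{\mathcal O}$ and use (8).

(e) Split a path from $(x,0)$ to $\frac12(t,t)$ into its coordinates over $U$ and its remaining coordinates. If the two parts have lengths $l_1$ and $l_2$, the path has length at least $(l_1^2+l_2^2)^{1/2}$, by Minkowski's inequality. The first part joins $(x_U,0)$ to $\frac12(t,t)$ in the doubled space of $G[U]$, and $l_2\ge\|x-x_U\|$. Both claims follow. ∎

**Proof of Proposition 3.3.**

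Put $H(x,t)=\frac12(L(x,t)-\|x\|^2)$. This function is convex in $x$, and $H(x,0)=0$. By Lemma 3.1(d), the difference $H(\cdot,t)-H(\cdot,t')$ is $\sqrt2\,d(t,t')$-Lipschitz. In particular, $H(\cdot,t)$ is $\sqrt2\|t\|$-Lipschitz.

The function $\Phi(x)=\frac12\|x\|^2+\mathbb E\,H(x,T)=\frac12\mathbb E\,L(x,T)$ is strongly convex. It is minimized over $\mathbb R_+^V$ at $x^*$, because
$$\mathbb E\,L(x,T)\ge\mathbb E\,d^2(R(x),T)\ge\mathbb E\,d^2(x^*,T)=\mathbb E\,L(x^*,T).$$

Let $\psi$ be a smooth probability density with compact support in $(0,1)^V$. For $\nu>0$, set
$$H_\nu(x,t)=\int H(x+\nu\xi,t)\,\psi(\xi)\,d\xi.$$
This function is smooth and convex in $x$ on a neighbourhood of $\mathbb R_+^V$. Its gradient in $x$ is $\sqrt2$-Lipschitz in $t$ and vanishes at $t=0$. Also $|H_\nu(x,t)-H(x,t)|\le\nu\sqrt{2|V|}\,\|t\|$.

Let $x_\nu$ minimize $\frac12\|x\|^2+\mathbb E\,H_\nu(x,T)$ over $\mathbb R_+^V$. These functions converge uniformly to $\Phi$, so $x_\nu\to x^*$ as $\nu\to0$. The vector $b_\nu=x_\nu+\mathbb E\,\nabla H_\nu(x_\nu,T)$ satisfies the optimality condition $\langle b_\nu,x-x_\nu\rangle\ge0$ for all $x\in\mathbb R_+^V$. Define
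$$Y_\nu(t)=b_\nu-\nabla H_\nu(x_\nu,t).$$
Then $Y_\nu$ is $\sqrt2$-Lipschitz and $\mathbb E\,Y_\nu(T)=x_\nu$. By convexity and the optimality condition,
$$H_\nu(x,t)-H_\nu(x_\nu,t)\ge\langle b_\nu-Y_\nu(t),x-x_\nu\rangle\ge-\langle Y_\nu(t),x-x_\nu\rangle.$$

The vectors $Y_\nu(0)=b_\nu$ remain bounded as $\nu\to0$. By the Arzelà–Ascoli theorem, a subsequence of $Y_\nu$ converges pointwise to a $\sqrt2$-Lipschitz map $Y$. Dominated convergence gives $\mathbb E\,Y(T)=x^*$. In the limit we obtain $H(x,t)-H(x^*,t)\ge-\langle Y(t),x-x^*\rangle$, which is (6).

Finally, $\operatorname{tr}\Sigma\le\mathbb E\|Y(T)-Y(x^*)\|^2\le2\sigma^2$. For each unit vector $v$, the function $\langle v,Y(\cdot)\rangle$ is $\sqrt2$-Lipschitz, so $v^\top\Sigma v\le2K^2$. ∎

**Proof of Lemma 3.4.**

Fix a round, with weights $w$ and feasible point $(x,(x_j),(\tau_j),M)$. Write $y_j=x_j-x$ and $D=\|x-z\|$, and define nonnegative numbers $a,b,c,h$ by
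$$a^2=\sum_{j\in J}w_j\|x_j-z\|^2,\qquad b^2=\sum_{j\in J}w_j\tau_j,\qquad c^2=\sum_{j\notin J}w_j\tau_j,\qquad h^2=a^2+b^2.$$
Thus $s^2=b^2+c^2$. The weight outside $J$ is at most $1/36$, so the weight of $J$ is at least $17/18-1/36=11/12$.

The constraints imply $M\succeq0$ and $y_jy_j^\top\preceq\tau_jM$. Taking traces gives $\|y_j\|^2\le\tau_j$. Since $x-z=(x_j-z)-y_j$, the triangle inequality in the weighted $\ell_2$ norm over $J$ gives $\sqrt{11/12}\,D\le a+b\le\sqrt2\,h$. Hence
$$D\le\tfrac32h.\tag{9}$$

*Step 1: a competitor.* Write $x-z=Dv$ with $\|v\|=1$, and let $\theta\in(0,1)$. Take the centre $z$ and the matrix $(1-\theta)M+\theta vv^\top$. Give each block $j\in J$ the point $z$ and the price $0$. Let each block $j\notin J$ keep its point $x_j$, at the price $\tau_j/(1-\theta)+D^2/\theta$.

This point is feasible, because the constraint matrix of a block $j\notin J$ is the following sum of two positive semidefinite matrices:
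$$\begin{pmatrix}(1-\theta)M&y_j\\y_j^\top&\tau_j/(1-\theta)\end{pmatrix}+\begin{pmatrix}\theta vv^\top&Dv\\Dv^\top&D^2/\theta\end{pmatrix}.$$
When we compare the two objective values, the losses of the blocks outside $J$ cancel. The infimum over $\theta$ of $c^2/(1-\theta)+D^2/(36\theta)$ is $(c+D/6)^2$. Near-optimality therefore gives
$$\sum_{j\in J}w_j\big(f_j(x_j)-f_j(z)\big)+b^2\le\frac{cD}3+\frac{D^2}{36}+\eta^2.\tag{10}$$

*Step 2: the good blocks.* Let $A=\sum_{j\in J}w_jg_jg_j^\top$, so that $\|A\|\le r^2$. Note that $\langle g_j,y_j\rangle^2\le\tau_j\,g_j^\top Mg_j$. By the Cauchy–Schwarz inequality,
$$\sum_{j\in J}w_j\langle g_j,x-z\rangle\le rD,\qquad\sum_{j\in J}w_j\langle g_j,y_j\rangle\le b\sqrt{\operatorname{tr}(MA)}\le rb.$$
By (7), the sum on the left of (10) is thus at least $a^2-2r(D+b)$. Using (9) and $b\le h$, we get
$$h^2\le5rh+\tfrac12ch+\tfrac1{16}h^2+\eta^2.$$
If $h\ge\eta$, dividing by $h$ yields
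$$\tfrac{15}{16}h\le\rho+\tfrac12c.\tag{11}$$
If $h<\eta$, then (11) holds trivially.

Part (a) follows from (9), (11) and $c\le s$. In part (b) we have $c\le b\le h$. Then (11) gives $h\le16\rho/7$, and so $s\le\sqrt2\,h\le3.25\rho$.

*Step 3: some round satisfies the hypothesis of (b).* Suppose that none does. Then the disagreement is positive in every round, and every update removes more weight outside $J$ than inside $J$. At most $1/36$ can ever be removed outside $J$, so the total weight always stays at least $17/18$. The loop would then never end, although it has at most $k$ rounds.

Hence the least recorded value of $s$ is at most $3.25\rho$. Applying (a) to the round selected in step 3 of the algorithm gives $\|\bar x-z\|\le1.6\rho+2.6\rho=4.2\rho$. ∎

To verify (7), we need a large set of blocks with a small second-moment matrix. Statements of this kind are known (Diakonikolas, Kane and Pensia, 2020). We include a short proof by the barrier method of Batson, Spielman and Srivastava (2012), applied to random vectors as in Srivastava and Vershynin (2013).

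**Lemma A.1.** *Let $g_1,\dots,g_k$ be i.i.d. random vectors with $\mathbb E\,g_jg_j^\top=\Gamma$. With probability at least $1-e^{-k/72}$, there is a set $J_0$ of at least $71k/72$ indices such that*
$$\Big\|\sum_{j\in J_0}g_jg_j^\top\Big\|\le1065\,\big(\operatorname{tr}\Gamma+k\|\Gamma\|\big).$$

*Proof.* We may assume $\Gamma\ne0$. Put $\theta=1/1065$, $\Delta=\|\Gamma\|/\theta$ and $u_j=\operatorname{tr}\Gamma/\theta+j\Delta$. We examine the vectors in order and accept some of them. Let $A_j$ be the sum of $g_ig_i^\top$ over the accepted $i\le j$. We maintain
$$A_j\prec u_jI,\qquad\phi_j:=\operatorname{tr}\big(\Gamma(u_jI-A_j)^{-1}\big)\le\theta.$$
Both conditions hold for $j=0$.

At step $j$, let $Q=(u_jI-A_{j-1})^{-1}$. Since $(u_{j-1}I-A_{j-1})^{-1}\succeq Q+\Delta Q^2$,
$$\operatorname{tr}(\Gamma Q)+\Delta\operatorname{tr}(\Gamma Q^2)\le\phi_{j-1}.\tag{12}$$
Accept $g_j$ if
$$Z_j:=g_j^\top Qg_j+\frac{g_j^\top Q\Gamma Qg_j}{\Delta\operatorname{tr}(\Gamma Q^2)}<1.$$
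In that case $g_j^\top Qg_j<1$, so $A_j\prec u_jI$. The Sherman–Morrison formula and (12) give
$$\phi_j=\operatorname{tr}(\Gamma Q)+\frac{g_j^\top Q\Gamma Qg_j}{1-g_j^\top Qg_j}\le\phi_{j-1}.$$
If $g_j$ is rejected, both conditions clearly persist.

We have $\operatorname{tr}(\Gamma Q\Gamma Q)\le\|\Gamma\|\operatorname{tr}(\Gamma Q^2)$. Hence the conditional expectation of $Z_j$ given the past is at most $2\theta$, and so is the conditional probability of rejection. With $l=\lceil k/72\rceil$, the probability of at least $l$ rejections is at most
$$\binom kl(2\theta)^l\le(144e\theta)^l\le e^{-l}.$$
Let $J_0$ be the set of accepted indices. The bound $A_k\prec u_kI$ is the claim. ∎

**Proof of Theorem 3.5.**

The assumptions give $1\le k\le n$, and hence $km\ge n/2$. Since $\delta\le1/2$, we also have $k\le74(\varepsilon n+\log(1/\delta))$.

Let $Y$ be the unfolding. Using the uncorrupted sample, define
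$$g_j=\frac1m\sum_{i\in B_j}\big(Y(T_i)-x^*\big).$$
These vectors are i.i.d., with $\mathbb E\,g_jg_j^\top=\Sigma/m$. With probability at least $1-e^{-k/72}\ge1-\delta$, Lemma A.1 provides a set $J_0$, and (6) holds at every $T_i$. We work on this event, which does not depend on the corruption.

At most $\varepsilon n\le k/72$ blocks contain a corrupted point. Let $J$ consist of the uncorrupted blocks in $J_0$, so that $|J|\ge35k/36$. Averaging (6) over each block in $J$ shows that (7) holds with $z=x^*$ and
$$r^2=\frac{1065(\operatorname{tr}\Sigma+k\|\Sigma\|)}{km}\le\frac{2130(\operatorname{tr}\Sigma+k\|\Sigma\|)}{n}.$$
Lemma 3.4 gives $\|\bar x-x^*\|\le4.2(5r+\eta)$.

It remains to control the rounding. The complement of $\operatorname{supp}x^*$ is a vertex cover of weight at most $\|\bar x-x^*\|^2$. Therefore $\|\hat x-\bar x\|^2\le2\|\bar x-x^*\|^2$, and (3) gives
$$d(\hat x,x^*)\le\sqrt2\,(1+\sqrt2)\,\|\bar x-x^*\|\le15(5r+\eta).$$
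The right side is at most $C\,\mathcal R(\Sigma)$ for an absolute constant $C$. ∎

### A.2 Proofs in Section 4

**Proof of Proposition 4.2.**

It suffices to prove the bound separately for $K_0\sqrt{\log(1/\delta)/n}$, $K_0\sqrt\varepsilon$ and $\sigma_0/\sqrt n$, and then to use the largest of the three. Every distribution below lives on one orthant, so its Fréchet mean is its Euclidean mean.

*The terms in $K_0$.* Let $P_0$ be the point mass at $0$. For $p\in(0,1/2]$, let $P_1$ put mass $1-p$ at $0$ and mass $p$ at a point of norm $K_0/\sqrt p$. Both distributions have $K\le\sigma\le K_0$, and their means are $K_0\sqrt p$ apart. On the all-zero sample, any estimator is, with probability at least $1/2$, at distance at least $K_0\sqrt p/2$ from a fixed one of these means.

It is therefore enough that the all-zero sample be observed under $P_1$ with probability at least $2\delta$. For $p=\log(1/(2\delta))/(2n)\ge\log(1/\delta)/(4n)$, this holds without corruption, because $(1-p)^n\ge e^{-2pn}$. For $p=\varepsilon/2>0$, Markov's inequality shows that at most $\varepsilon n$ observations are nonzero with probability at least $1/2$. The adversary replaces those observations by $0$.

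*The term in $\sigma_0$.* Let $q=\lfloor\sigma_0^2/K_0^2\rfloor\ge\sigma_0^2/(2K_0^2)$. In a $q$-dimensional orthant, let $T=(\mu+K_0Z)_+$, where $Z$ is standard Gaussian and $\mu\in\mathbb R_+^q$. The Gaussian Poincaré inequality gives $K\le K_0$ and $\sigma^2\le qK_0^2\le\sigma_0^2$.

Each coordinate of $\mathbb E\,T$ is a function of the corresponding coordinate of $\mu$, with derivative at least $1/2$. Given an estimate of $x^*$, project it onto the convex set of possible means and invert this map. The result is an estimate of $\mu$ with at most twice the error.

The parameter set contains arbitrarily large cubes. So the classical minimax bound for a Gaussian location applies, by Anderson's inequality with uniform priors on growing cubes:
$$\sup_\mu\mathbb P\Big(\|\hat\mu-\mu\|>\tfrac12K_0\sqrt{q/n}\Big)\ge\mathbb P\big(\|Z\|^2>q/4\big)\ge\tfrac12.$$
For some $\mu$, the error in estimating $x^*$ thus exceeds $\frac14K_0\sqrt{q/n}$ with probability at least $1/4\ge\delta$. ∎

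**Proof of Theorem 4.5.**

We first show that every unfolding satisfies
$$\big(Y(t)-x^*\big)_S=(\log_{x^*}t)_S\qquad\text{for }P\text{-almost every }t.\tag{13}$$
Let $t'$ be the point at a small fraction $\theta>0$ of the geodesic from $x^*$ to $t$. Its support contains $S$, so $t'$ and $\mathbb R_+^S$ lie in a common orthant. In particular, $\log_{x^*}t=(t'-x^*)/\theta$. For $x\in\mathbb R_+^S$, Lemma 3.1(c), inequality (6) and the triangle inequality give
$$d^2(x^*,t)+\|x-Y(t)\|^2-\|x^*-Y(t)\|^2\ \le\ d^2(x,t)\ \le\ \frac{\|x-t'\|^2}{\theta}+\frac{d^2(t',t)}{1-\theta}.$$
The two outer functions are smooth, and they agree at $x^*$, which is interior to $\mathbb R_+^S$. Their gradients along $\mathbb R^S$ therefore agree there, which is (13).

On the event of Theorem 3.5, inequality (3) gives $\|\hat x-x^*\|<\ell/2$, so $\hat S=S$. For the fixed domain $\mathcal D=\mathbb R_+^S$, the first condition in (7) remains true when $g_j$ is replaced by $(g_j)_S$. By (13), these vectors have second-moment matrix $\Sigma_S/m$.

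Apply Lemmas A.1 and 3.4 to them as in the proof of Theorem 3.5. With probability at least $1-\delta$, the run with domain $\mathbb R_+^S$ has Euclidean error at most $C\,\mathcal R(\Sigma_S)$. On this orthant $d$ is the Euclidean distance. A union bound over the two events completes the proof. ∎

### A.3 Proofs in Section 5

We use three published algorithms.

1. The distance between two rational points of a CAT(0) orthant space can be computed to $b$ binary digits in time polynomial in $b$ and the input length (Owen and Provan, 2011; Miller, Owen and Provan, 2015).
2. Let a convex body be given by a polynomial-time membership test, a ball contained in it and a ball containing it. Let $f$ be a convex, $\Lambda$-Lipschitz function on the body that can be evaluated to any number of digits in polynomial time. Then a rational point of the body that minimizes $f$ up to $\zeta$ can be found in time polynomial in the dimension, the encoding length of these data, $\log\Lambda$ and $\log(1/\zeta)$. This is optimization from a weak membership oracle (Grötschel, Lovász and Schrijver, 1988, Section 4.3), applied to the truncated epigraph. A slight contraction towards the centre of the inner ball makes the output exactly feasible.
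3. A vertex cover of at most twice the minimum weight can be found in polynomial time (Bar-Yehuda and Even, 1981).

**Proof of Proposition 5.1.**

*Restriction to the observed coordinates.* In a feasible point of $\Pi(w)$, set the coordinates of $x$ and of each $x_j$ outside $U$ to zero, and do the same to the corresponding rows and columns of $M$. The point stays feasible, and by Lemma 3.1(e) its value does not increase. So the infimum is unchanged if we work with $G[U]$. If $U$ is empty, we return $0$.

*A bounded feasible set.* Let $B\ge1$ be an integer of polynomial bit length with $\|t_i\|\le B$ for all $i$. The zero point has value at most $B^2\sum_jw_j$. Consider any feasible point with at most this value. Some block $j$ then has $f_j(x_j)+\tau_j\le B^2$. Lemma 3.1(a) gives $\|x_j\|\le2B$, and $\|x-x_j\|^2\le\tau_j$ gives $\|x\|\le3B$.

Lemma 3.1(d), with $y=0$ and $t'=0$, shows that
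$$L(x,t)\le\|x\|^2+2\sqrt2\,\|x\|\|t\|+\|t\|^2.$$
Hence $f_l(x)\le25B^2$ for every block $l$. Whenever $\tau_l>25B^2$, replacing $(x_l,\tau_l)$ by $(x,0)$ does not increase the value. We may therefore add the constraints $\tau_l\le25B^2$ and $x,x_l\in[0,8B]^U$ without changing the infimum.

*Solving one program.* The resulting feasible set is a convex body, and membership of rational points can be tested exactly in polynomial time. It contains a ball of inverse polynomial radius around the point with $x=x_j=\mathbf 1$, $\tau_j=1$ and $M=I/(2|U|)$. By Lemma 3.1(a) and (d), the objective is convex, with a Lipschitz constant polynomial in $B$ and $|U|$. Algorithm 1 of the list above, applied in $\widetilde{\mathcal O}$, evaluates it. The second algorithm of the list then finds a feasible point within $\eta^2/2$ of the infimum.

*Bit lengths.* Round each $\tau_j$ up to a multiple of the largest power of two that does not exceed $\eta^2/2$. The point remains feasible for $\Pi(w)$, and its value is within $\eta^2$ of the infimum. Each update factor $1-\tau_j/\tau_{\max}$ now has $O(1+\log(B/\eta))$ bits. There are at most $k\le n$ rounds, so the weights have polynomial bit length throughout.

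The final rounding uses the vertex cover algorithm on $G[U]$. The vertices outside $U$ have weight zero and can be regarded as part of the cover.

For the second pass of Theorem 4.5, the same argument applies with the variables indexed by $\hat S\subseteq U$. ∎
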